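# HOW SPARSE CAN THE NORMAL MATRIX BE IN FOURIER COMPRESSED SENSING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coded (FFAST) sampling speeds up iterative Fourier compressed sensing because its normal matrix is sparse. We ask whether another sampling pattern can recover as many non-zeros with a much sparser normal matrix. We show that none can, once the undersampling factor $R$ is at least $5.5$. If the normal matrix of such a system has $d$ non-zeros per row, then its kernel contains a non-zero vector with at most $\exp(O(\sqrt{d/R}\,\log^{11}d))$ non-zeros. This holds for every signal size, dimension, frequency set and choice of row weights. The best earlier bound we know of has an exponent linear in $d$. For suitable signal lengths $n$, FFAST sampling with noiseless $\ell_1$-minimization matches our exponent up to powers of $\log d$. At such lengths and for fixed $R\ge5.5$, the least possible $d$ is $(\log k)^{2+o(1)}$ for recovering all $k$-sparse signals, and $(\log\log n)^{2+o(1)}$ for random supports of size $n/\mathrm{polylog}(n)$.

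***Index Terms*—** Compressed sensing, Coded sampling, FFAST, Spark, Uncertainty principle

## 1. INTRODUCTION

In magnetic resonance imaging and other Fourier imaging problems, a sparse signal of length $n$ is usually reconstructed from $\mathbf y=\mathbf A\mathbf x$ by a first-order method. Each step multiplies by the normal matrix $\mathbf A^H\mathbf A$, which ordinarily takes two fast Fourier transforms (FFTs). Ong, Heckel and Ramchandran [1] observed that the co-prime FFAST sampling pattern [2] makes this matrix sparse. With $d$ non-zeros per row, a step costs $O(nd)$.

Their $O(n)$ iteration bound assumes bounded subsampling factors, while their recovery theorem uses at least $\log^2 n$ delays. Under both assumptions, there are more than $n$ measurements when $n$ is large. This raises a design question: how small can $d$ be for a Fourier system that does undersample, and is co-prime sampling the best way to make it small?

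We answer this question up to powers of $\log d$, for undersampling factors $R\ge5.5$. Recovering all $k$-sparse signals requires $d$ of order $R\log^2k$, up to such factors, and FFAST achieves this for suitable $n$. For random supports, $k$ is replaced by $\log n/\log(2n/k)$, with a mild upper limit on $k/n$ in the construction. The restriction comes from the Fourier structure: for fixed $R$, expander matrices have bounded $d$ and recover linearly many non-zeros [3].

Related obstructions are known for low-density codes with abelian symmetry [4, 5]. The closest quantitative result is due to Kelley [6]. A $d$-term polynomial that vanishes on a fixed fraction of the multiplicative group of a finite field vanishes on a coset of index $e^{O(d)}$. The proof also applies to complex roots of unity, where it gives $d=\Omega(\log k)$. This is too weak to separate sparse multiplication from the FFT.

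Square-root exponents are known under restrictions on the values. Tsang, Wong, Xie and Zhang [7] showed that a Boolean function on $\mathbb F_2^N$ with $d$ Fourier coefficients is constant on an affine subspace of codimension $O(\sqrt d)$. Mande and Sanyal [8] gave a proof by random sampling. Our exponent is also the one that Lovett [9] conjectured for zero submatrices of sparse low-rank matrices. Hunter, Milojević, Sudakov and Tomon [10] proved such a bound for non-negative integer matrices with small average entry. A zero submatrix, however, does not by itself give a coset or a sparse kernel vector.

Our setting has arbitrary values and group elements of arbitrary order. We handle the values with a weighted fourth-moment inequality, whose proof builds on the idea of sampling the spectrum [8, 11]. We handle large orders with a random Galois conjugation. Conjugation is a classical tool for vanishing sums of roots of unity [12].

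## 2. FOURIER SENSING SYSTEMS

Signals are indexed by a finite abelian group $G$ of order $n$. This covers discrete Fourier transforms in any dimension and the Walsh–Hadamard transform. Let $\Gamma$ be the character group, written additively, with uniform probability measure $\mu$. Logarithms are natural, and $c,C$ denote positive absolute constants.

A *Fourier sensing system* is a matrix $\mathbf A$ whose rows are $\alpha_i\xi_i$, with $\xi_i\in\Gamma$ and $\alpha_i\ne0$. Repeated frequencies are allowed. The system *undersamples by $R$* if the set $\Omega$ of its frequencies has size at most $n/R$. Its normal matrix is

$$[\mathbf A^H\mathbf A]_{s,s'}=g(s-s'),\qquad g(s)=\sum_i|\alpha_i|^2\,\overline{\xi_i(s)}.$$

Thus every row has the same number $d$ of non-zeros as the point spread function $g$. The function

$$f(\xi)=\sum_{s\in G}g(s)\,\xi(s)\tag{1}$$

has support exactly $\Omega$.

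For example, take $G=\mathbb Z_n$ and distinct primes $p_1,\dots,p_T$ dividing $n$. Stage $t$ of the FFAST system with a single zero delay keeps the frequencies divisible by $p_t$. Its point spread function is supported on the subgroup $H_t$ of order $p_t$. Hence

$$d=1+\sum_t(p_t-1),\qquad |\Omega|\le n\sum_t1/p_t.\tag{2}$$

Every function $f:\Gamma\to\mathbb C$ has a unique expansion (1). We call the support $S$ of $g$ its *spectrum*, and say that $f$ has $|S|$ *terms*. Norms $\|f\|_q$ are taken with respect to $\mu$, so $\|f\|_2^2=\sum_s|g(s)|^2$.

For a subgroup $L\le G$, the characters trivial on $L$ form a subgroup $L^\perp$ of index $|L|$. It is the character group of $G/L$. Restricting $f$ to a coset $P=\xi_0+L^\perp$ aliases its coefficients: for $\xi\in L^\perp$,

$$f(\xi_0+\xi)=\sum_{B\in G/L}g_P(B)\,\xi(B),\qquad g_P(B)=\sum_{s\in B}g(s)\xi_0(s).\tag{3}$$

So $f|_P$ has spectrum inside $S/L$, the image of $S$ in $G/L$. By orthogonality, the mean of $|g_P(B)|^2$ over the cosets $P$ is $\sum_{s\in B}|g(s)|^2$. We write $\mu_P$ and $\|\cdot\|_{q,P}$ for the uniform probability measure and the norms on $P$.

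## 3. MAIN RESULTS

Our main result is a structure theorem for functions with few terms and many zeros.

**Theorem 1.** *Let $f:\Gamma\to\mathbb C$ be a non-zero function with $d$ terms, and suppose that $\varepsilon=\mu(f\ne0)\le2/11$. Then $f$ vanishes on a coset of a subgroup of index at most*

$$\exp\big(C\sqrt{\varepsilon d}\,\log^{11}d\big).$$

A coset of unsampled frequencies gives a modulated Dirac comb in the kernel, which limits every decoder. For $2\le k\le n$, put

$$\Lambda=\frac{\log n}{\log(2n/k)}.$$

**Corollary 1.** *Let $\mathbf A$ be a Fourier sensing system that undersamples by $R\ge5.5$, with $d$ non-zeros per row of $\mathbf A^H\mathbf A$. Then $\ker\mathbf A$ contains a non-zero vector with at most $\exp(C\sqrt{d/R}\,\log^{11}d)$ non-zeros. Moreover:*

*(a) If every $k$ columns are linearly independent, then $d\log^{22}d\ge cR\log^2k$.*

*(b) If a uniformly random set of $k$ columns is linearly independent with probability at least $2/3$, then $d\log^{22}d\ge cR\log^2\Lambda$.*

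Independence is necessary for recovering all signals on a support, even if the decoder is told the support. By (a), uniform recovery at $k=n^{\Omega(1)}$ forces $d\ge(\log n)^{2-o(1)}$, so entrywise multiplication by the normal matrix is asymptotically slower than the FFT. By (b), bounded $d$ is possible only for $k=O(n^{1-\gamma})$, where $\gamma>0$ depends on the bound.

FFAST attains both bounds with $\ell_1$-minimization. We say that $\mathbf x$ is *recovered* if it is the unique minimizer of $\|\mathbf z\|_1$ subject to $\mathbf A\mathbf z=\mathbf A\mathbf x$.

**Theorem 2.** *Let $R\ge2$, let $p_1<\dots<p_T=p$ be the $T$ smallest primes that are at least $RT$, and let $n$ be a multiple of their product. The single-delay FFAST system undersamples by $R$ and has $d\le Tp\le CT^2(R+\log T)$.*

*(a) Every signal with fewer than $2^{T-1}$ non-zeros is recovered.*

*(b) Suppose that $T+4$ is a power of two, $2\le k\le n/(2p^{14})$, and $2^{T/2}\ge10\Lambda$. With probability at least $1-n^{-4}$ over a uniformly random support of size $k$, every signal on that support is recovered.*

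Taking $T=O(\log k)$ in (a), or $T=O(\log 2\Lambda)$ in (b), matches Corollary 1 up to powers of $\log d$. In particular, the exponent in Theorem 1 is optimal up to such factors.

As an example, fix $R\ge5.5$ and let $n/\mathrm{polylog}(n)\le k\le n/(\log\log n)^{15}$. For random supports, every Fourier system needs $d\ge(\log\log n)^{2-o(1)}$. For suitable $n$, FFAST achieves $d=O((\log\log n)^2\log\log\log n)$.

The lower bounds concern the sparsity of $\mathbf A^H\mathbf A$ and do not exclude fast factorizations of it. Unlike the guarantee in [1], Theorem 2 treats only noiseless measurements. The threshold $5.5$ comes from a fourth-moment estimate, and we do not know whether every fixed $R>1$ would do.

## 4. PROOF OF THEOREM 1

The uncertainty principle gives $\varepsilon d\ge1$, so $d\ge6$. Throughout this section $\ell=\log d>1$. The proof rests on the following proposition.

**Proposition 1.** *There are absolute constants $0<c_0\le0.1$ and $C_0$ with the following property. Let $S\subseteq G$ with $|S|\le d$, and let $\Omega\subseteq\Gamma$ with $\mu(\Omega)\le0.185$. Let*

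$$\kappa\ge\sqrt d,\qquad \tau=\frac{c_0^2}{\kappa\ell^8},\qquad Q=\exp(C_0\ell^3).$$

*Suppose that, for every $j$ and every subgroup $L$ generated by $j$ elements of order at most $Q$,*

$$|S|-|S/L|\le\kappa j,\tag{4}$$

$$\mu_P(\Omega)\ge\mu(\Omega)-\tau j\quad\text{for every coset }P\text{ of }L^\perp.\tag{5}$$

*Then no non-zero function with spectrum in $S$ vanishes outside $\Omega$.*

To deduce Theorem 1, let $S$ and $\Omega$ be the spectrum and support of $f$, and set $\kappa=\sqrt{d/\varepsilon}$. Choose a subgroup $L$ and a coset $P$ of $L^\perp$ that minimize

$$\Phi=\frac{\log|L|}{\log Q}+\frac{|S/L|}{\kappa}+\frac{\mu_P(\Omega)}{\tau}.$$

Comparison with $L=\{0\}$ gives $\Phi\le d/\kappa+\varepsilon/\tau$. Therefore

$$\log|L|\le C\sqrt{\varepsilon d}\,\ell^{11},\qquad \mu_P(\Omega)\le\varepsilon(1+c_0^2)\le0.185.$$

Suppose that $L'/L$ is generated by $j$ elements of order at most $Q$. Then $|L'/L|\le Q^j$. By minimality, every coset $P'\subseteq P$ of $L'^\perp$ satisfies

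$$j-\frac{|S/L|-|S/L'|}{\kappa}+\frac{\mu_{P'}(\Omega)-\mu_P(\Omega)}{\tau}\ge0.$$

Dropping the middle term gives (5) for the restricted problem on $P$. Averaging over $P'$ gives (4). Proposition 1, applied to the group $G/L$, shows that $f|_P=0$. This proves Theorem 1.

It remains to prove Proposition 1, for which we need three lemmas.

### 4.1. Removing differences of large order

**Lemma 1.** *Let $|S|\le d$ and $0<\eta<1$. Suppose that a non-zero function with spectrum in $S$ vanishes outside $\Omega$. Then there are an integer $a$ co-prime to $n$ and a function $f$ with spectrum $S'\subseteq S$ such that*

$$\|f\|_2=1,\qquad \|f1_{\Gamma\setminus a\Omega}\|_2^2\le\eta,$$

*and every element of $S'-S'$ has order at most $\exp(C\eta^{-1}\ell\log(d/\eta))$.*

*Proof.* Let $\psi(t)=\mathbb E_\xi[1_{\Gamma\setminus\Omega}(\xi)\,\xi(t)]$, so that $\sum_t|\psi(t)|^2\le1$. For $a$ co-prime to $n$, define the $S\times S$ matrix $\mathbf V_a$ with entries $\psi(a(s'-s))$. If $f$ has coefficient vector $\mathbf v\in\mathbb C^S$, then

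$$\mathbf v^H\mathbf V_a\mathbf v=\|f1_{\Gamma\setminus a\Omega}\|_2^2.$$

Hence $0\preceq\mathbf V_a\preceq\mathbf I$, and $\mathbf V_1$ is singular. The automorphism $e^{2\pi i/n}\mapsto e^{2\pi ia/n}$ of the cyclotomic field maps $\mathbf V_1$ entrywise to $\mathbf V_a$. So every $\mathbf V_a$ is singular.

Call $t\in G$ *far* if its order $q$ exceeds $Q_0=32d^6/\eta^4$. For a uniformly random unit $a$ modulo $n$, the element $at$ is uniform among the $\varphi(q)\ge\sqrt{q/2}$ generators of $\langle t\rangle$. For far $t$, this gives

$$\mathbb E_a|\psi(at)|^2\le\sqrt{2/Q_0}=\eta^2/(4d^3).$$

We can therefore fix $a$ so that the part $\mathbf V_{\rm far}$ of $\mathbf V=\mathbf V_a$ at far differences has Frobenius norm at most $\eta/(2\sqrt d)$.

Take a unit vector $\mathbf v\in\ker\mathbf V$ and an index $s_0$ with $|v(s_0)|^2\ge1/d$. Join two elements of $S$ when their difference is not far. Let $\mathbf v_r$ be the restriction of $\mathbf v$ to the ball of radius $r$ about $s_0$ in this graph. Since $1/d\le\|\mathbf v_r\|^2\le1$, some $r\le C\ell/\eta$ satisfies

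$$\|\mathbf v_{r+2}\|^2\le(1+\eta/2)\|\mathbf v_r\|^2.$$

Put $\mathbf u=\mathbf v_{r+1}$, so that $\mathbf u^H\mathbf V\mathbf u=-\mathbf u^H\mathbf V(\mathbf v-\mathbf u)$. The far part contributes at most $\eta\|\mathbf u\|/(2\sqrt d)\le\frac\eta2\|\mathbf u\|^2$. The matrix $\mathbf V-\mathbf V_{\rm far}$ has norm at most 2, and it couples $\mathbf u$ to $\mathbf v-\mathbf u$ only through the spheres of radii $r+1$ and $r+2$. Its contribution is at most

$$2\|\mathbf v_{r+1}-\mathbf v_r\|\,\|\mathbf v_{r+2}-\mathbf v_{r+1}\|\le\|\mathbf v_{r+2}\|^2-\|\mathbf v_r\|^2\le\tfrac\eta2\|\mathbf u\|^2.$$

Let $f$ have coefficients $\mathbf u/\|\mathbf u\|$. Each difference in its spectrum is a sum of at most $2(r+1)$ elements of order at most $Q_0$. Its order is thus at most $Q_0^{2(r+1)}$. □

### 4.2. A fourth-moment inequality

Give each term of (1) the weight $w(s)=|g(s)|^2$. The weight aliased by a subgroup $L$ is

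$$W_f(L)=\sum_{B\in G/L}\Big(\sum_{s\in B}w(s)-\max_{s\in B}w(s)\Big).$$

Call $f$ *$\beta$-resistant* if $W_f(L)\le\beta j$ whenever $L$ is generated by $j$ differences of elements of its spectrum. Deleting terms preserves this property.

**Lemma 2.** *If $f$ is $\beta$-resistant and has at most $N\le d$ terms, then*

$$\|f\|_4\le\tfrac32\|f\|_2+C(\beta^2N\ell^5)^{1/4}.$$

*Proof.* Set $\delta=10^{-7}$. We first find a subsum $f_0$ of $f$ with

$$\|f-f_0\|_2^2\le2\delta\|f\|_2^2,\qquad \|f_0\|_4^2\le\sqrt5\,\|f\|_2^2+C\beta\sqrt{N\ell}.\tag{6}$$

By scaling, assume $\|f\|_2=1$. Keep the set $S_1$ of terms with weight at least $\delta/N$. This discards weight at most $\delta$. If $|S_1|\le1$, then (6) is immediate. Otherwise, aliasing two elements of $S_1$ shows that $\beta\ge\delta/N$.

Fix a total order $\prec$ on $S_1$ along which the weights do not decrease. Given $L$, call $s\in S_1$ *hidden* if a later element of $S_1$ lies in $s+L$. If $L$ is generated by $j$ differences, the hidden elements have total weight at most $\beta j$.

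For $s\prec x$, let $r(s,x)$ be the number of pairs $z\prec y$ in $S_1$ with

$$y-z=x-s,\qquad y\succ x.\tag{7}$$

Define

$$\rho(s)=\sum_{x\succ s:\ r(s,x)\ge2}w(x)\,r(s,x),\qquad J=\frac{\delta}{80\beta}.$$

Call $s$ *rich* if $J^2\rho(s)/N\ge2$. We show that the rich elements have total weight at most $\delta$.

For each $s$, form a bipartite graph on two copies of $S_1$. For every $x\succ s$ with $r(s,x)\ge2$, and every pair $(z,y)$ counted in (7), put in an edge $(x,z)$ of color $y$.

Sample $X\subseteq S_1$ by including each $x$ with probability $\min(1,Jw(x))$. Sample $Z\subseteq S_1$ by including each $z$ with probability $J/N\le1$. All choices are independent. The graph has two degree bounds.

- The neighbors of a left vertex $x$ are hidden for $\langle x-s\rangle$. There are at most $\beta N/\delta$ of them, so their sampling probabilities sum to at most 1.
- The neighbors of a right vertex $z$ are hidden for $\langle z-s\rangle$, because $y-x=z-s$. Their values $Jw(x)$ sum to at most $J\beta\le1$. In particular, truncation at 1 affects no edge.

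For any subgraph, the number $M$ of its edges in $X\times Z$ therefore satisfies $\mathbb EM^2\le(\mathbb EM)^2+3\,\mathbb EM$. Hence

$$\Pr[M>0]\ge\frac{\mathbb EM}{\mathbb EM+3}.$$

For rich $s$, the whole graph has $\mathbb EM=J^2\rho(s)/N\ge2$. Each non-isolated left vertex has at least two edges, with distinct colors and equal probabilities. Deleting any one color thus leaves $\mathbb EM\ge1$. Take a second independent sample $(X',Z')$. With probability at least $\frac25\cdot\frac14=\frac1{10}$, the two samples contain edges of different colors $y,y'$. We then say that $s$ is *hit*.

Let $Y=X\cup Z\cup X'\cup Z'$ and $L=\langle Y-Y\rangle$. Then $L$ is generated by at most $|Y|$ differences, and $\mathbb E|Y|\le4J$. If $Y$ is non-empty, fix $x_0\in Y$. For a hit element $s$, both $y$ and $y'$ come after $s$ and lie in $2x_0-s+L$. That coset therefore contains a hidden element of weight at least $w(s)$.

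The non-hidden elements $s$ lie in distinct cosets of $L$, so their reflected cosets $2x_0-s+L$ are also distinct. Thus the hit elements that are not hidden have weight at most $\beta|Y|$, as do those that are hidden. Taking expectations, the rich elements have weight at most $10\cdot2\beta\cdot4J=\delta$.

Let $f_0$ be the subsum over the set $S_0$ of non-rich elements of $S_1$. The first part of (6) holds. The coefficient of $|f_0|^2$ at $0$ is at most 1. At $t\ne0$, its modulus is at most $b(t)+b(-t)$, where

$$b(t)=\sum_{\substack{s\prec x\text{ in }S_0\\x-s=t}}\sqrt{w(s)w(x)}.$$

For fixed $t$, these pairs have distinct values of $r(s,x)<N$. Write $b=b_1+b_2$, where $b_1$ collects the at most two pairs with $r\le1$. By Cauchy–Schwarz,

$$\sum_tb_1(t)^2\le2\sum_{s\prec x}w(s)w(x)\le1,$$

$$\sum_tb_2(t)^2\le\Big(\sum_{2\le r<N}\frac1r\Big)\sum_{s\in S_0}w(s)\rho(s)\le\frac{2N\ell}{J^2}.$$

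Parseval's identity now gives $\|f_0\|_4^2\le\sqrt{1+4}+2\sqrt{2N\ell}/J$, which completes (6).

Apply (6) repeatedly to the remainder, $\lceil\ell\rceil$ times in all, and put $\gamma=\sqrt{2\delta}$. The last remainder has supremum norm at most $\sqrt d\,\gamma^{\lceil\ell\rceil}\|f\|_2\le\sqrt e\,\gamma\|f\|_2$. By the triangle inequality,

$$\|f\|_4\le\Big(\frac{5^{1/4}}{1-\gamma}+\sqrt e\,\gamma\Big)\|f\|_2+C\ell(\beta^2N\ell)^{1/4}.$$

The factor in parentheses is less than $3/2$. □

### 4.3. Partitioning into resistant pieces

**Lemma 3.** *Let $f$ have at most $d$ terms and $\|f\|_2\le1$, and let $\beta>0$. There is a partition of $\Gamma$ into cosets $P$ of subgroups $L_P^\perp$ such that every $f|_P$ is $\beta$-resistant. Each $L_P$ is generated by $j_P$ differences of elements of the spectrum of $f$, and*

$$\sum_P\mu(P)\,j_P\le2\ell/\beta.$$

*Proof.* For a weight vector $w$ with total weight $|w|$, let

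$$\mathcal H(w)=\sum_sw(s)\log_2\frac{|w|}{w(s)}.$$

This function is concave, and it is at most $\log_2d\le2\ell$ for our $f$. We prove the bound $\mathcal H(w)/\beta$ by induction on the number of terms.

If $f$ is resistant, use the trivial partition. Otherwise choose $L$, generated by $j$ differences, with $W_f(L)>\beta j$. Each restriction to a coset $P$ of $L^\perp$ has fewer terms. By (3), the weight vectors $w_P$ of these restrictions have mean $\bar w$, where $\bar w(B)=\sum_{s\in B}w(s)$. Concavity gives

$$\mathcal H(w)-\mathbb E_P\mathcal H(w_P)\ge\mathcal H(w)-\mathcal H(\bar w)=\sum_sw(s)\log_2\frac{\bar w(s+L)}{w(s)}\ge W_f(L).$$

The last step holds because the ratio is at least 2 for every term except one heaviest term in each coset.

Apply the induction hypothesis on each $P$. Differences in the restricted spectrum lift to differences in the original one. The mean number of generators is at most $j+\mathbb E_P\mathcal H(w_P)/\beta\le\mathcal H(w)/\beta$. □

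### 4.4. Proof of Proposition 1

Suppose that such a non-zero function exists. Apply Lemma 1 with $\eta=c_0/\ell$, and choose $C_0$ in terms of $c_0$ so that the order bound is at most $Q$. Multiplication by $a$ permutes the cosets of every subgroup of $\Gamma$, so we may replace $\Omega$ by $a\Omega$.

We obtain $f$ with $\|f\|_2=1$ and spectrum in $S$, such that all differences in its spectrum have order at most $Q$. The function $f_{\rm out}=f1_{\Gamma\setminus\Omega}$ satisfies $\|f_{\rm out}\|_2^2\le\eta$. We will prove

$$\mu(|f|>\lambda)\le C\eta/\lambda^2\qquad\text{for all }\lambda\ge1.\tag{8}$$

Here and below, $C$ does not depend on $c_0$. Since $\|f\|_\infty\le\sqrt d$, integrating (8) gives

$$1=\mathbb E|f|^21_{|f|\le1}+\mathbb E|f|^21_{|f|>1}\le0.185+\eta+C\eta(1+\ell).$$

This is a contradiction for small $c_0$. To prove (8), fix $\lambda\ge1$.

**Step 1: removing small coefficients.** We split the terms as $f=f_1+f_2$, where $f_1$ has $N$ terms and

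$$N\le\frac{\kappa^2\ell^5}{\eta\lambda^2},\qquad \|f_2\|_4^4\le C\eta\lambda^2.\tag{9}$$

If $\eta\lambda^2\le\ell^2$, take $f_2=0$ and use $d\le\kappa^2$. Otherwise let $f_1$ contain the coefficients of modulus greater than $\theta=\sqrt\eta\,\lambda/(\kappa\ell^{5/2})$. Then $N\le\theta^{-2}$, as required.

The terms of $f_2$ with modulus at most $1/d$ have a sum bounded by 1. The others form $O(\ell)$ non-empty subsums $h_i$, with moduli in $(\theta_i/2,\theta_i]$, where $\theta_i=2^{-i}\theta$ and $i\ge0$. Each $h_i$ has at most $4\theta_i^{-2}$ terms, and it is $\kappa\theta_i^2$-resistant by (4). Lemma 2 and Cauchy–Schwarz give

$$\|f_2\|_4\le1+C\sqrt\ell+C\sum_i(\kappa^2\theta_i^2\ell^5)^{1/4}\le C(\eta\lambda^2)^{1/4}.$$

**Step 2: discarding exceptional cosets.** Apply Lemma 3 to $f_1$ with $\beta=\eta\lambda^2/(\kappa\ell^5)$. Below, $\mathbb E_P$ weights each part by $\mu(P)$. Since $\mathbb E_P\,\mu_P(\Omega)=\mu(\Omega)$ and $\tau=\eta^2/(\kappa\ell^6)$, condition (5) gives

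$$\mathbb E_P\big(\mu_P(\Omega)-\mu(\Omega)\big)_+=\mathbb E_P\big(\mu(\Omega)-\mu_P(\Omega)\big)_+\le\frac{2\tau\ell}{\beta}=\frac{2\eta}{\lambda^2}.$$

The cosets with $\mu_P(\Omega)>0.19$ therefore have total measure at most $400\eta/\lambda^2$. Those with $\|f_{\rm out}\|_{2,P}>\lambda$ have total measure at most $\eta/\lambda^2$. Discard both kinds.

**Step 3: the remaining cosets.** By (9), $\beta^2N\ell^5\le\eta\lambda^2$. On each remaining $P$, Lemma 2 gives

$$\|f_1\|_{4,P}\le\tfrac32\|f_1\|_{2,P}+C(\eta\lambda^2)^{1/4}.$$

Outside $\Omega$ we have $f_1=f_{\rm out}-f_2$. Hölder's inequality therefore gives

$$\|f_1\|_{2,P}\le0.19^{1/4}\|f_1\|_{4,P}+\|f_{\rm out}\|_{2,P}+\|f_2\|_{4,P}.$$

Since $(3/2)^4\cdot0.19<1$, we can combine these and absorb the term $\|f_1\|_{4,P}$ on the right. Using $\|f_{\rm out}\|_{2,P}\le\lambda$, we obtain

$$\|f\|_{4,P}^4\le C\big(\eta\lambda^2+\lambda^2\|f_{\rm out}\|_{2,P}^2+\|f_2\|_{4,P}^4\big).$$

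By (9), the integral of $|f|^4$ over the remaining cosets is at most $C\eta\lambda^2$. Markov's inequality, together with Step 2, proves (8). □

## 5. PROOF OF COROLLARY 1

Apply Theorem 1 to the function (1) of the system. We obtain a coset $\xi_0+L^\perp$ disjoint from $\Omega$, where $K=|L|$ satisfies

$$2\le K\le\exp\big(C\sqrt{d/R}\,\log^{11}d\big).$$

By orthogonality, $\overline{\xi_0}\,1_L$ and all its translates lie in $\ker\mathbf A$. The columns in every coset of $L$ are therefore dependent. This proves the first claim. Under the hypothesis of (a) we must have $K>k$, which proves (a).

For (b), suppose that $K\le\Lambda/2$. Since $\Lambda\le\min(k,\log_2n)$, a given coset of $L$ lies in the random set with probability

$$\pi=\prod_{i=0}^{K-1}\frac{k-i}{n-i}\ge\Big(\frac k{2n}\Big)^K\ge n^{-1/2}.$$

Two distinct cosets both lie in it with probability at most $\pi^2$. By Chebyshev's inequality, the set contains none of the $n/K$ cosets with probability at most

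$$\frac K{n\pi}\le\frac{\log_2n}{2\sqrt n}<\frac23.$$

This contradicts the hypothesis. Hence $K^2\ge2K>\Lambda$, which gives (b). □

## 6. PROOF OF THEOREM 2

Chebyshev's estimates for primes give $p\le CT(R+\log T)$. The claims about $d$ and undersampling then follow from (2).

The kernel is a product of single parity-check codes. We use the usual recursion for iterated codes [13], together with the tensorization of $\ell_1$ bounds (compare [14]). By the null space property [15, Thm. 4.4], every signal supported on $\mathcal I$ is recovered if

$$\|\mathbf h_{\mathcal I}\|_1<\tfrac12\|\mathbf h\|_1\quad\text{for all non-zero }\mathbf h\in\ker\mathbf A.\tag{10}$$

A kernel vector sums to zero on every coset of every $H_t$. Hence $|h(s)|\le\frac12\|\mathbf h_{s+H_t}\|_1$. The sum of the $H_t$ is direct, so if $B$ is the sum of any $b$ of them, iteration gives

$$|h(s)|\le2^{-b}\|\mathbf h_{s+B}\|_1.\tag{11}$$

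Taking $b=T$ proves (10) whenever $|\mathcal I|<2^{T-1}$. This is (a).

For (b), divide the stages into blocks of sizes $b_i=2^{i+1}$, for $i=1,\dots,I$. This is possible because $T+4$ is a power of two. Let $F_i$ be the sum of the $H_t$ in the first $i$ blocks, with $F_0=\{0\}$.

Call a point *bad* if it belongs to the random support $\mathcal I$. Call a coset of $F_i$ *bad* if it contains at least $q_i=2^{b_i}/b_i$ bad cosets of $F_{i-1}$. Otherwise call it *good*.

Let $E$ be a coset of $F_i$, and let $E'\subseteq E$ be a coset of $F_{i-1}$. Summing (11) for block $i$ over $s\in E'$ gives $\|\mathbf h_{E'}\|_1\le2^{-b_i}\|\mathbf h_E\|_1$. If $E$ is good, its bad subcosets thus carry at most a $1/b_i$ fraction of $\|\mathbf h_E\|_1$. By induction, every good $E$ satisfies

$$\|\mathbf h_{E\cap\mathcal I}\|_1\le\Big(\sum_{j=1}^i\frac1{b_j}\Big)\|\mathbf h_E\|_1.$$

The sum is less than $1/2$. So (10) holds if all cosets of $F_I$ are good.

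Put $N_i=q_1\cdots q_i$, with $N_0=1$. If a given coset of $F_i$ is bad, then $\mathcal I$ contains one of at most $M_i$ fixed sets of size $N_i$, where $M_0=1$ and $M_i=(p^{b_i}M_{i-1})^{q_i}$. We have

$$\frac{\log_pM_I}{N_I}=\sum_{i=1}^I\frac{b_i}{N_{i-1}}\le4+2+\frac18+\cdots<7.$$

Also $q_i\ge2^{b_i/2}$, so $N_I\ge2^{T/2}\ge10\Lambda$. A fixed set of size $N_I$ lies in $\mathcal I$ with probability at most $(k/n)^{N_I}$. The assumption on $k$ gives $p^7k/n\le\sqrt{k/(2n)}$. The probability that some coset of $F_I$ is bad is therefore at most

$$n\Big(\frac{p^7k}{n}\Big)^{N_I}\le n\Big(\frac k{2n}\Big)^{5\Lambda}=n^{-4}.\qquad\square$$
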